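\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad\hfill$\Box$\vspace{2ex}}
\def\bR{\mathbb{R}}
\def\prox{\,{\rm Prox}\,}
\def\eps{\varepsilon}

\begin{document}

\title{\bf On the Number of Initial Values Needed by Iteratively Reweighted $\ell_1$ Algorithms for Sums of Piece-wise Exponential Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lin, Li and Liu showed that the iteratively reweighted $\ell_1$ algorithm reaches the proximal operator of the piece-wise exponential (PiE) penalty at $\tau>0$ from one of the two initial values $0$ and $\tau$. We determine how far this extends to concave linear combinations of PiE functions, when the list of initial values may depend on $\tau$ but must serve a whole class of penalties. In one variable, the answer is decided by the number $s$ of sign changes allowed in the coefficients, ordered by shape parameter. For $s\le1$, the pair $0,\tau$ suffices. For $s=2$, no finite list suffices, but $0,\tau,\tau/5,\tau/25,\dots$ does, and the ratio $5$ cannot be increased. For $s\ge3$, the list must be dense in an interval. With $\tau=1$ and bounded parameters, the number of initial values needed for objective accuracy $\eps$ is at most $2$, $(1+o(1))\ln(1/\eps)/(5\ln5)$ and $\Theta(\eps^{-1/6})$, respectively. For non-separable combinations in $d\ge4$ variables, the corresponding number lies between the orders $\eps^{-(d-3)/2}$ and $\eps^{-(d-2)/2}$.
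\end{abstract}

\section{Introduction}

Concave surrogates of the $\ell_0$-norm are widely used in sparse optimization because they shrink large entries less than the $\ell_1$-norm does. A proximal algorithm for such a penalty $\varphi$ has to evaluate
$$
\prox_{\varphi}(\tau):=\arg\min_x\Big\{\varphi(x)+\frac12\|x-\tau\|^2\Big\},
$$
where the regularization parameter is included in $\varphi$. When no formula is available, a common tool is the iteratively reweighted $\ell_1$ (IRL1) algorithm \cite{Candes2008,Ochs2015,Zou2008}. It is a local method, and its output depends on the initial value. Prater-Bennette, Shen and Tripp \cite{Prater2022} described this dependence for the log-sum penalty.

Our starting point is the piece-wise exponential (PiE) function \cite{Bradley1998}
$$
f_\sigma(x)=1-e^{-|x|/\sigma},\qquad \sigma>0.
$$
Using the formula for its proximal operator in \cite{LiuZhouLin}, Lin, Li and Liu \cite{LinLiLiu} located the failures of IRL1 and proved that one of the initial values $0$ and $\tau$ always succeeds. The same pair works for every concave penalty with a convex derivative, by Lu et al.\ \cite{Lu2015}. The pair is useful because it does not depend on the penalty: one runs IRL1 twice and keeps the better output. It is suggested in \cite{LinLiLiu} that the analysis carries over to penalties without an explicit proximal operator, and it is noted in \cite{Lu2015} that a nonconvex derivative calls for well-chosen initial points. Neither paper says how many are needed.

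We study this question for concave linear combinations of PiE functions. This is a large class. By the Weierstrass theorem, applied to $-e^{x}\varphi''(x)$ as a function of $e^{-x}$, it approximates uniformly every concave $C^2$ penalty on $[0,\infty)$ that vanishes at $0$ and is eventually constant. In one variable we obtain a rule of signs for penalty-independent lists of initial values. The pair $\{0,\tau\}$ tolerates one sign change in the coefficients. Two sign changes require an infinite list, and a geometric one works exactly up to the ratio $5$. Three sign changes require a list that is dense in an interval. For bounded parameters, we also count the initial values needed for objective accuracy $\eps$. In $d\ge4$ variables, at least a constant times $\eps^{-(d-3)/2}$ are needed, however long IRL1 is run. For comparison, a grid of $O(\eps^{-d/2})$ points attains this accuracy with no iteration at all.

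Several ideas in the proofs are classical. We use Laguerre's approach to Descartes' rule of signs \cite{PolyaSzego}. The scalar examples are unfoldings of $x^5$ and $x^6$, as in catastrophe theory \cite{Poston1978}. Counting restarts through the size of a basin of attraction is standard \cite[Section 8.1]{Danilova}. In several variables, the upper bound adapts the usual descent argument for star-convex functions \cite{Hinder2020}, and the lower bound uses observability in the sense of linear control theory.

Section \ref{S2} recalls earlier results. Section \ref{S3} sets up the problem and states Theorems \ref{ThExact}, \ref{ThCount} and \ref{ThMulti}. They are proved in Section \ref{S4}, and Section \ref{S5} lists what remains open.

\section{Existing results}\label{S2}

The first two lemmas give the known range of validity of the pair $\{0,\tau\}$. They are quoted for comparison only.

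\begin{lemma}{\rm\cite[Theorems 3.6 and 3.8]{LinLiLiu}}
For $\lambda,\sigma>0$ there is a threshold such that IRL1 converges to a point of $\prox_{\lambda f_\sigma}(\tau)$ from the initial value $0$ if $\tau>0$ is at most the threshold, and from the initial value $\tau$ otherwise.
\end{lemma}

\begin{lemma}{\rm\cite[Corollary 1 and Algorithm 1]{Lu2015}}\label{LuLem}
Let $g$ be concave, nondecreasing and differentiable on $[0,\infty)$, with $g(0)=0$ and $g'$ convex, and let $\tau>0$. Then $g(x)+\frac12(x-\tau)^2$ is minimized on $[0,\infty)$ at $0$ or at its largest stationary point. The latter, when it exists, is the limit of the iteration $x\mapsto\tau-g'(x)$ started at $\tau$.
\end{lemma}

We will use the rule of signs for exponential sums.

\begin{lemma}{\rm\cite[Part V, Chapter 1]{PolyaSzego}}\label{Descartes}
Let $a_1<\dots<a_m$, and let $c_1,\dots,c_m$ be nonzero reals. The number of real zeros of $\sum_jc_je^{-a_jx}$, counted with multiplicity, is at most the number of sign changes in $c_1,\dots,c_m$.
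\end{lemma}

\section{Analysis of IRL1 for sums of PiE functions}\label{S3}

Write $\bR_+=[0,\infty)$. A {\em PiE sum} is a function
\begin{equation}\label{sum}
g(x)=\sum_{j=1}^m\lambda_j\big(1-e^{-a_j\cdot x}\big),\qquad \lambda_j\in\bR\setminus\{0\},\quad a_j\in\bR_+^d\setminus\{0\}\ \mbox{distinct},
\end{equation}
that is concave on $\bR_+^d$. Being bounded and concave, it is nondecreasing in each variable. The associated penalty is $g(|x_1|,\dots,|x_d|)$. The group exponential lasso \cite{Breheny2015} is an example with $d>1$. We call $g$ {\em $M$-bounded} if $\sum_j|\lambda_j|\le M$ and $a_j\in[0,M]^d$ for all $j$. For $d=1$, we have $g=\sum_j\lambda_jf_{1/a_j}$. We then order $a_1<\dots<a_m$, and the {\em sign changes} of $g$ are those of $\lambda_1,\dots,\lambda_m$.

By symmetry, we may take $\tau\in\bR_+^d$ and minimize
$$
F(x):=g(x)+\tfrac12\|x-\tau\|^2
$$
over $\bR_+^d$. Linearizing $g$ at the current point gives Algorithm \ref{Alg}, in which $(\cdot)_+$ is the entrywise positive part.

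\begin{algorithm}
\caption{IRL1 for a PiE sum}\label{Alg}
{\bf Input} A PiE sum $g$ and points $\tau,x^{(0)}\in\bR_+^d$.
\begin{itemize}
\item[] {\bf for} $k=0,1,\dots$ {\bf do}
$$
x^{(k+1)}=Tx^{(k)},\qquad Tx:=(\tau-\nabla g(x))_+=(x-\nabla F(x))_+
$$
\item[] {\bf end for}
\end{itemize}
\end{algorithm}

By concavity of $g$, the function $x'\mapsto F(x)+\nabla F(x)\cdot(x'-x)+\frac12\|x'-x\|^2$ majorizes $F$. It is $1$-strongly convex, and $Tx$ minimizes it on $\bR_+^d$. Hence, for $x,x'\in\bR_+^d$,
\begin{equation}\label{descent}
F(Tx)+\tfrac12\|Tx-x'\|^2\le F(x)+\nabla F(x)\cdot(x'-x)+\tfrac12\|x-x'\|^2 .
\end{equation}
Taking $x'=x$ shows that $F(x^{(k)})$ is nonincreasing. It also shows that every global minimizer is a fixed point of $T$, and so lies between $0$ and $\tau$. Throughout, $x^*$ is a global minimizer and
$$
\Delta(x):=F(x)-F(x^*),\qquad E(x^{(0)}):=\lim_{k\to\infty}\Delta(x^{(k)}).
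$$
Fix $\tau$ and a class of PiE sums. A list $X\subseteq\bR_+^d$ is {\em $\eps$-accurate} for the class if, for every $g$ in the class, some $x^{(0)}\in X$ has $E(x^{(0)})\le\eps$. It is {\em exact} if this holds with $\eps=0$.

The next lemma describes the iteration in one variable. In particular, $E(x^{(0)})=0$ then means that the iterates converge to a point of the proximal set.

\begin{lemma}\label{Scalar}
Let $d=1$.
\begin{itemize}
\item[{\bf(i)}] The iterates converge monotonically and never cross a fixed point of $T$. The positive fixed points are the positive zeros of $F'$.
\item[{\bf(ii)}] If $E(x^{(0)})>0$, the closed interval with endpoints $x^{(0)}$ and $x^*$ contains a point $y\ne x^*$ with $F'(y)=0$ and $\Delta(y)\ge E(x^{(0)})$.
\end{itemize}
\end{lemma}
\begin{proof}
The map $Tx=(x-F'(x))_+$ is continuous, nondecreasing and bounded, which gives (i). If $F'(x^{(0)})(x^*-x^{(0)})<0$, the iterates move towards $x^*$. Their limit $y$ has $\Delta(y)=E(x^{(0)})>0$, so it lies strictly between $x^{(0)}$ and $x^*$, and $F'(y)=0$. Otherwise, let $y$ maximize $F$ on the interval. Then $\Delta(y)\ge\Delta(x^{(0)})\ge E(x^{(0)})$. Either $y$ is interior, or $y=x^{(0)}$ and $F'(y)(x^*-y)\le0$. In both cases $F'(y)=0$.
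\end{proof}

\subsection{A rule of signs for initial values}

Our first result requires no bound on the parameters or on the number of terms.

\begin{theorem}\label{ThExact}
Let $d=1$ and $\tau>0$.
\begin{itemize}
\item[{\bf(i)}] The list $\{0,\tau\}$ is exact for the PiE sums with at most one sign change.
\item[{\bf(ii)}] The list $\{0\}\cup\{5^{-j}\tau:j=0,1,\dots\}$ is exact for the PiE sums with at most two sign changes.
\item[{\bf(iii)}] Let $r>5$. A list that is exact for the PiE sums with three terms meets $(\eta,r\eta)$ for all sufficiently small $\eta>0$. Hence no finite list can be used in (ii), and $5$ cannot be replaced by $r$.
\item[{\bf(iv)}] A list that is exact for the PiE sums with four terms, which have at most three sign changes, is dense in $[\tau/20,\tau/5]$.
\end{itemize}
\end{theorem}

Even (i) is not covered by Lemma \ref{LuLem}. For instance, $g=3f_1-\frac9{16}f_{1/2}$ is concave on $\bR_+$ and has $g'''(0)<0$. We next count the initial values needed for a positive accuracy.

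\begin{theorem}\label{ThCount}
Let $d=1$ and $\tau=1$, and fix $M\ge12$. Let $N_s(\eps)$ be the least size of a list that is $\eps$-accurate for the $M$-bounded PiE sums with at most $s$ sign changes. As $\eps\to0$, the following statements hold.
\begin{itemize}
\item[{\bf(i)}] $N_s(\eps)\le2$ for $s\le1$.
\item[{\bf(ii)}] $N_2(\eps)=(1+o(1))\dfrac{\ln(1/\eps)}{5\ln5}$.
\item[{\bf(iii)}] $N_s(\eps)=\Theta(\eps^{-1/6})$ for $3\le s\le\infty$, with constants independent of $s$.
\end{itemize}
\end{theorem}

\subsection{Initial values in several variables}

When the variables are coupled, the corners of $\bR_+^d$ create much smaller basins of attraction.

\begin{theorem}\label{ThMulti}
Fix $d\ge4$, $M\ge2d$ and $\tau=(1,\dots,1)$. Let $N^{(d)}(\eps)$ be the least size of a list that is $\eps$-accurate for the $M$-bounded PiE sums in $d$ variables. There are $c,C>0$ such that, for all sufficiently small $\eps>0$,
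$$
c\,\eps^{-(d-3)/2}\le N^{(d)}(\eps)\le C\eps^{-(d-2)/2}.
$$
The lower bound holds even if each term of \eqref{sum} involves at most two variables.
\end{theorem}

\begin{remark}
The lower bounds allow arbitrary initial values in $\bR_+^d$ and infinitely many iterations. They concern lists chosen without knowledge of the particular penalty, and they use coefficients of both signs. Some restriction on the list is unavoidable, since $x^{(0)}=x^*$ always succeeds.
\end{remark}

\section{Proof of Theorems \ref{ThExact}, \ref{ThCount} and \ref{ThMulti}}\label{S4}

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $d$, $M$ and fixed auxiliary parameters, but not on $\eps$, the penalty or the scale $\rho$ used below.

\subsection{One variable}

Here $d=1$ and $\tau>0$. We extend $F$ to $\bR$ by formula \eqref{sum} and count zeros with multiplicity.

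\begin{lemma}\label{Zeros}
If $g$ has $s$ sign changes, then $F'$ has at most $s+2$ real zeros. If $E(0)>0$ and $E(\tau)>0$, then $F'$ has a zero in $[0,x^*)$, a zero at $x^*$, and at least two zeros in $(x^*,\tau]$.
\end{lemma}
\begin{proof}
By Lemma \ref{Descartes}, $F'''=\sum_j\lambda_ja_j^3e^{-a_jx}$ has at most $s$ zeros. Rolle's theorem gives the first claim. If both errors are positive, then $0<x^*<\tau$ and $F'(x^*)=0$. Lemma \ref{Scalar} gives a zero in $[0,x^*)$ and a zero $z>x^*$ with $\Delta(z)>0$. Thus $F'$ is positive at some point of $(x^*,z)$. It is also positive on $(\tau,\infty)$. The number of zeros in between is even and nonzero.
\end{proof}

With two sign changes, failure of both $0$ and $\tau$ uses up all available zeros. The remaining factor of $F'$ is then very regular.

\begin{lemma}\label{Factor}
Suppose that $g$ has at most two sign changes and that $F'$ has four real zeros $b_1,\dots,b_4$. Then $F'(x)=G(x)\prod_i(x-b_i)$, where $G$ is positive, nonincreasing and convex on $\bR$.
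\end{lemma}
\begin{proof}
Say that a function or signed measure has at most $r$ sign changes if $\bR$ can be cut into $r+1$ consecutive intervals, on each of which it is nonnegative or nonpositive. Let $\mu$ be a finite signed measure with compact support in $\bR_+$ and at most $r$ sign changes. For $b\in\bR$, put
$$
\hat\mu(x)=\int e^{-ax}d\mu(a),\qquad \nu(a)=\int_{(a,\infty)}e^{-b\alpha}d\mu(\alpha).
$$
Fubini's theorem gives
\begin{equation}\label{divide}
\frac{\hat\mu(x)-\hat\mu(b)}{x-b}=-\int_0^\infty e^{-ax}e^{ab}\nu(a)\,da .
\end{equation}
The increments of $\nu$ over consecutive intervals change sign at most $r$ times. Since $\nu(a)=0$ for large $a$, the function $\nu$ has at most $r$ sign changes. If $\hat\mu(b)=0$ and $r\ge1$, then also $\nu(a)=0$ for $a<0$, so $\nu$ has at most $r-1$ sign changes.

Now $F'(x)=x-\tau+\hat\mu(x)$, where $\mu$ has mass $\lambda_ja_j$ at $a_j$. By \eqref{divide}, $F'(x)/(x-b_1)$ is the transform of a unit mass at $0$ plus a compactly supported density on $\bR_+$ with at most two sign changes. This measure has at most three sign changes. Each of the three remaining divisions lowers the bound by one. Hence $G$ is the transform of a measure of one sign on $\bR_+$. That sign is positive because $F'(x)>0$ for large $x$.
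\end{proof}

The next lemma is the source of the ratio $5$.

\begin{lemma}\label{Five}
Suppose that $g$ has at most two sign changes, $E(0)>0$ and $E(\tau)>0$. Then the zeros of $F'$ are $0\le y<x^*<z\le z'\le\tau$. Moreover, $E=0$ on $(y,z)$, $E(\tau)\le\Delta(z)$, and $z>5y$.
\end{lemma}
\begin{proof}
The description of the zeros follows from Lemma \ref{Zeros}. By Lemma \ref{Factor},
$$
F'(x)=(x-y)(x-x^*)(z-x)\psi(x),\qquad \psi(x):=(z'-x)G(x).
$$
In particular $\Delta(z')\le\Delta(z)$, and the two claims on $E$ follow from Lemma \ref{Scalar}(ii).

On $(-\infty,z')$ we have $\psi>0$, $\psi'<0$ and $\psi''\ge0$. The tangent to $\psi$ at $x^*$ therefore vanishes at a point $Z\in(x^*,z']$. For $x<Z$, put $R(x)=\psi(x)/(Z-x)$. The numerator $(Z-x)\psi'+\psi$ of $R'$ vanishes at $x^*$ and has derivative $(Z-x)\psi''\ge0$. So $R$ is nonincreasing on $[0,x^*]$ and nondecreasing on $[x^*,Z)$.

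We claim that $Z\le2z-x^*$. This is clear if $Z\le z$. If $Z>z$, then, since $(x-y)R(x)$ is nondecreasing on $[x^*,Z)$,
$$
0\le F(Z)-F(x^*)\le(z-y)R(z)\int_{x^*}^Z(x-x^*)(Z-x)(z-x)\,dx .
$$
The integral has the sign of $z-(x^*+Z)/2$, which proves the claim.

Next put $W_Z(x)=(x^*-x)(z-x)(Z-x)$. Since $R$ is nonincreasing on $[0,x^*]$,
$$
0\ge F(x^*)-F(0)=\int_0^{x^*}(y-x)W_Z(x)R(x)\,dx\ge R(y)\int_0^{x^*}(y-x)W_Z(x)\,dx .
$$
Thus $y$ is at most the mean of the density proportional to $W_Z$ on $[0,x^*]$. Replacing $Z$ by $2z-x^*$ multiplies this density by a nondecreasing function, so it does not decrease the mean. Write $z=(1+a)x^*$ with $a>0$. The substitution $x=(1-t)x^*$ gives
$$
\frac y{x^*}\le\frac{\int_0^1(1-t)\,t(t+a)(t+2a)\,dt}{\int_0^1t(t+a)(t+2a)\,dt}
=\frac{\frac1{20}+\frac a4+\frac{a^2}3}{\frac14+a+a^2}<\frac{1+a}5 .
$$
The last step holds because $\frac{1+a}5(\frac14+a+a^2)=\frac1{20}+\frac a4+\frac{2a^2}5+\frac{a^3}5$.
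\end{proof}

A narrow basin around a global minimizer must also be shallow.

\begin{lemma}\label{Barrier}
Let $g$ be $M$-bounded. Let $0\le y<x^*<z$ with $F'(y)=F'(z)=0$, and put $\ell=z-y$. Then $\Delta(z)\le C\ell^5$. If $y\ge\ell/2$, then $\Delta(z)\le C\ell^6$.
\end{lemma}
\begin{proof}
The function
$$
\omega(x):=\frac{\Delta(x)}{(x-x^*)^2}=\int_0^1(1-t)F''(x^*+t(x-x^*))\,dt
$$
is nonnegative on $\bR_+$, and its first four derivatives are bounded there by $C$. The equations $F'(y)=F'(z)=0$ give
\begin{equation}\label{slopes}
\omega'(y)\ge2\omega(y)/\ell,\qquad \omega'(z)\le-2\omega(z)/\ell .
\end{equation}
Hence $\omega''\le0$ somewhere in $[y,z]$, and $\omega''\le C\ell$ on $[z,z+\ell]$. It follows that $0\le\omega(z+\ell)\le-\omega(z)+C\ell^3$. Since $\Delta(z)\le\ell^2\omega(z)$, the first bound follows.

If $y\ge\ell/2$, consider the even function $H(t)=\omega(\frac{y+z}2+t)+\omega(\frac{y+z}2-t)$ on $[-\ell,\ell]$. Its cubic Hermite interpolant at $\pm\ell/2$ is $H(\ell/2)+H'(\ell/2)(t^2-\ell^2/4)/\ell$, with error at most $C\ell^4$. By \eqref{slopes}, $H'(\ell/2)\le-2H(\ell/2)/\ell$. Therefore $0\le H(\ell)\le-\frac12H(\ell/2)+C\ell^4$, and $\omega(z)\le H(\ell/2)\le C\ell^4$.
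\end{proof}

We now construct the examples. Replacing $g(x)$ by $\tau^{-2}g(\tau x)$ and $\tau$ by $1$ divides all iterates by $\tau$ and all errors by $\tau^2$. We call this {\em normalizing}.

\begin{lemma}\label{Examples}
Let $\tau=1$.
\begin{itemize}
\item[{\bf(i)}] Fix $r>5$. For every sufficiently small $\eta>0$, some $12$-bounded PiE sum with three terms has $E\ge c\eta^5$ outside $(\eta,r\eta)$.
\item[{\bf(ii)}] For every sufficiently small $\rho>0$ and every $\theta\in[1/20,1/5]$, some $12$-bounded PiE sum with four terms has $E\ge c\rho^6$ outside $(\theta-\rho,\theta+\rho)$.
\end{itemize}
\end{lemma}
\begin{proof}
We first leave $\tau$ free. Let $m\in\{3,4\}$ and $0<b_0<\dots<b_m<\ln2$. Let $L$ be the polynomial of degree at most $m$ that interpolates $-\ln p$ at the points $p=e^{-b_i}$. Define
$$
\tau=L(0),\qquad g(0)=0,\qquad g'(x)=L(0)-L(e^{-x}).
$$
Then $F'(x)=x-L(e^{-x})$ vanishes at each $b_i$, so $F''$ has distinct zeros $\xi_1,\dots,\xi_m$ in $(0,\ln2)$. As $F''$ is a polynomial in $e^{-x}$ of degree at most $m$ with constant term $1$,
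$$
1+g''(x)=\prod_{i=1}^m\big(1-e^{\xi_i-x}\big).
$$
Each factor lies in $(-1,1)$ for $x\ge0$. Hence $g$ is a PiE sum with $m$ terms, $a_j=j$, and $\sum_j|\lambda_j|\le\sum_j\binom mj2^j/j^2<19$. The interpolation remainder formula gives
$$
F'(x)=\frac{\prod_{i=0}^m(e^{-b_i}-e^{-x})}{(m+1)\zeta^{m+1}}=K(x)\prod_{i=0}^m(x-b_i),\qquad K>0,
$$
with $\zeta$ in the convex hull of $e^{-x}$ and the nodes.

Suppose that $x$ and all $b_i$ tend to $b\in[0,0.6]$. Then $L(p)$ tends to the Taylor polynomial $b+\sum_{j=1}^m(1-pe^b)^j/j$. Uniformly in $b$, we get
\begin{equation}\label{limits}
K(x)\to\frac1{m+1},\qquad \tau\to b+1+\frac12+\dots+\frac1m .
\end{equation}
In particular $3/2<\tau<3$ eventually, and the normalized penalty is $12$-bounded. Note also that $\tau$ depends continuously on the $b_i$.

(i) For $a>0$, the polynomial $x(x-1)^2(x-1-a)^2$ has four simple critical points, which tend to $1/5,1,1,1$ as $a\to0$. Fix a small $a$, then a much smaller $\kappa>0$, and put
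$$
Q(x)=x(x-1)^2(x-1-a)^2-\kappa x(1+a-x).
$$
Its critical points $0<\beta_0<\beta_1<\beta_2<\beta_3$ satisfy $\beta_2<r\beta_0$. Moreover $Q(0)=0$, $Q(\beta_1)=-\kappa a+O(\kappa^2)$ and $Q(\beta_3)=O(\kappa^2)$. So $Q(\beta_1)<\min\{Q(0),Q(\beta_3)\}$.

Take $m=3$ and $b_i=\rho\beta_i$. By \eqref{limits}, $F(b_i)-F(0)=\rho^5(Q(\beta_i)+o(1))/20$ as $\rho\to0$. Iterates starting in $[0,b_0]$ stay there, and there $F\ge F(0)$. Iterates starting in $[b_2,\infty)$ stay there, and there $F\ge F(b_3)$. Hence $E\ge c\rho^5$ outside $(b_0,b_2)$. Now normalize. By continuity, $\eta=\rho\beta_0/\tau$ takes all sufficiently small positive values.

(ii) Take $m=4$ and $(b_0,\dots,b_4)=b+\rho(-\sqrt2,-1,0,1,\sqrt2)$ with $b\in[0.1,0.6]$. Since $\int_0^{\pm\sqrt2}t(t^2-1)(t^2-2)\,dt=1/3$, both $F(b_0)$ and $F(b_4)$ exceed $F(b_2)$ by $(1+o(1))\rho^6/15$. On the invariant sets $[0,b_1]$ and $[b_3,\infty)$, we have $F\ge F(b_0)$ and $F\ge F(b_4)$, respectively. So $E\ge c\rho^6$ outside $(b-\rho,b+\rho)$. Normalizing moves the centre to $b/\tau$ and shortens the interval. By \eqref{limits}, for small $\rho$ the centre is below $1/20$ when $b=0.1$ and above $1/5$ when $b=0.6$. It therefore equals $\theta$ for some $b$.
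\end{proof}

\noindent{\bf Proof of Theorem \ref{ThExact}.}
Statement (i) follows from Lemma \ref{Zeros}. For (ii), suppose that $0$ and $\tau$ both fail, and take $y,z$ from Lemma \ref{Five}. As $z\le\tau$, the largest point $5^{-j}\tau$ below $z$ is at least $z/5>y$. It lies in $(y,z)$ and so succeeds. Statements (iii) and (iv) follow from Lemma \ref{Examples} by rescaling. \hfill$\Box$

\bigskip
\noindent{\bf Proof of Theorem \ref{ThCount}.}
Statement (i) follows from Theorem \ref{ThExact}(i).

(ii) Take the list $\{0\}\cup\{5^{-j}:0\le j\le J\}$. If every member has positive error, the preceding proof shows that $z\le5^{-J}$. Lemmas \ref{Five} and \ref{Barrier} then give $E(1)\le\Delta(z)\le C5^{-5J}$. Hence $N_2(\eps)\le\ln(1/\eps)/(5\ln5)+O(1)$.

Conversely, fix $r>5$. By Lemma \ref{Examples}(i), an $\eps$-accurate list meets $(r^{-j},r^{1-j})$ for every sufficiently large $j$ with $cr^{-5j}>\eps$. These intervals are disjoint, so $N_2(\eps)\ge\ln(1/\eps)/(5\ln r)-O(1)$. Let $\eps\to0$ and then $r\to5$.

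(iii) By Lemma \ref{Examples}(ii), an $\eps$-accurate list comes within $C\eps^{1/6}$ of every point of $[1/20,1/5]$. This gives the lower bound. For the upper bound, take the list
$$
\{0\}\cup\{3^{-j}h:1\le j\le J\}\cup\{h,2h,\dots,\lceil1/h\rceil h\},
$$
where $J\ge1$ is least with $3^{-J}h\le\sqrt\eps$. If $x^*\le\sqrt\eps$, then $E(0)\le\Delta(0)\le(x^*)^2/2\le\eps$, because $F''\le1$ and $x^*F'(x^*)=0$. Otherwise $x^*$ lies between neighbours $a<b$ of the list with $b-a\le\min\{h,2a\}$. If both have positive error, Lemma \ref{Scalar}(ii) and the second bound of Lemma \ref{Barrier} give $E(b)\le Ch^6$. Choosing $h=(\eps/C)^{1/6}$ completes the proof. \hfill$\Box$

\subsection{Several variables}

The upper bound rests on the following local estimate.

\begin{lemma}\label{Ball}
Let $d\ge2$, let $g$ be $M$-bounded, and let $\delta_1\le\delta_2$ be the two smallest coordinates of $x^*$. For $0<r\le1$, put $p=4$ if $\delta_1\ge3r$, $p=3$ if $\delta_1<3r\le\delta_2$, and $p=2$ otherwise. If $0\le x^{(0)}\le x^*$ entrywise and $\|x^{(0)}-x^*\|\le r/2$, then $E(x^{(0)})\le Cr^p$.
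\end{lemma}
\begin{proof}
We have $\partial_iF(x^*)=0$ whenever $x_i^*>0$. Hence $\nabla F(x^*)\cdot(x^{(0)}-x^*)=0$ and $\Delta(x^{(0)})\le r^2/8$. This settles $p=2$. For $p\ge3$, we claim that
\begin{equation}\label{star}
\nabla F(x)\cdot(x-x^*)\ge\tfrac12\Delta(x)-C_0r^p\quad\mbox{if } x\in\bR_+^d,\ \|x-x^*\|\le r,
\end{equation}
with $C_0=C_0(d,M)>0$. Put $\phi(t)=\Delta(x^*+t(x-x^*))$. Since $\phi(0)=0$, expanding the divided differences gives
\begin{align*}
\phi'(1)&=\phi(1)+\tfrac14\phi(2)-\tfrac12\phi'(0)-\phi[0,0,1,1,2]\\
&=2\phi(1)-\phi'(0)+\phi[0,0,1,1]\\
&=\tfrac12\phi(1)+\tfrac16\phi(3)-2\phi[0,1,1,3].
\end{align*}
As long as the line stays in $\bR_+^d$, we have $\phi\ge0$, and a divided difference of order $j\in\{3,4\}$ is $O(r^j)$. If $p=4$, then $\phi'(0)=0$ and the line is feasible for $0\le t\le2$, so the first identity applies. If $p=3$ and $\delta_1>0$, then $\phi'(0)=0$ and the second applies. If $p=3$ and $\delta_1=0$, the line is feasible for $0\le t\le3$ and the third applies. This proves \eqref{star}.

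Let $V(x)=\Delta(x)+\frac12\|x-x^*\|^2$, so that $V(x^{(0)})\le r^2/4$. By \eqref{descent}, $V(Tx)\le V(x)-\nabla F(x)\cdot(x-x^*)$. Suppose that $E(x^{(0)})>4C_0r^p$. By \eqref{star} and induction, all iterates stay within $r$ of $x^*$, and $V$ drops by at least $C_0r^p$ at every step. This contradicts $V\ge0$.
\end{proof}

For the lower bound, we build a quadratic on a cone whose low values can be reached only from a bounded set. Let $n=d-3$ and $\mathcal K=\bR_+^3\times\bR^n$, with points $x=(u,v,w,z)$, and let $\Pi$ be the projection onto $\mathcal K$. Let $\Gamma$ be diagonal with distinct entries in $[1,2]$, and let $e=(1,\dots,1)/\sqrt n\in\bR^n$. For a sufficiently small absolute constant $\delta>0$, put
\begin{align*}
P_0(x)&=\tfrac12u^2+\tfrac12v^2+\tfrac14w^2-\tfrac14vw+\tfrac12z\cdot\Gamma z,\\
P(x)&=P_0(x)+2uv-\delta uw+\delta(v-\delta^2w)\,e\cdot z-3u-2v .
\end{align*}
The form $P_0$ is positive definite, and $P_0\ge\frac7{16}v^2$. Hence $P$ is coercive on $\mathcal K$. If $v\ge3/2$, then $2uv-3u\ge0$ and $P\ge(1-O(\delta))\frac7{16}v^2-2v$. Therefore
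\begin{equation}\label{wells}
P(3,0,0,0)=-\tfrac92,\qquad P\ge-3\ \mbox{ on }\mathcal K\cap\{v\ge3/2\}.
\end{equation}
The variables $u$ and $v$ compete, and low values require $u$ to win. The slowly decaying variable $w$ records any large initial entry and then helps $v$.

\begin{lemma}\label{Trap}
For each $t\in(0,1/3]$ there are $\eta,R>0$ with the following property. If $x_0\in\mathcal K$, $\|x_0\|\ge R$ and
\begin{equation}\label{pert}
x_{k+1}=\Pi\big(x_k-t\nabla P(x_k)+\zeta_k\big),\qquad\|\zeta_k\|\le\eta\|x_k\|,
\end{equation}
then $P(x_k)\ge-3$ for all $k$.
\end{lemma}
\begin{proof}
A finite sequence can be continued with $\zeta_k=0$, so assume that the sequence is infinite. We have
\begin{align*}
\partial_uP&=u+2v-\delta w-3,&\partial_vP&=2u+v-\tfrac14w+\delta\,e\cdot z-2,\\
\partial_wP&=\tfrac12w-\tfrac14v-\delta u-\delta^3e\cdot z,&\nabla_zP&=\Gamma z+\delta(v-\delta^2w)e .
\end{align*}
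Put $S=w+\delta^2v$. The terms in $z$ cancel in $\partial_wP+\delta^2\partial_vP$, and projection only increases $v$ and $w$. Hence
\begin{equation}\label{Sgrow}
S_{k+1}\ge(1-\tfrac t2)S_k+t\big(\tfrac18v_k+\tfrac\delta2u_k+2\delta^2\big)-2\|\zeta_k\|.
\end{equation}

{\bf Step 1: $S$ detects every coordinate.} First let all $\zeta_k=0$. By \eqref{Sgrow}, $1+u_k+v_k+w_k\le CS_{n+1}$ for $k\le n$. The inequalities
$$
v_{k+1}\ge v_k-t\partial_vP(x_k),\qquad w_{k+1}\ge w_k-t\partial_wP(x_k)
$$
bound $e\cdot z_k$ from below and from above. So $|e\cdot z_k|\le CS_{n+1}$ for $k<n$. For these $k$, we also have $z_k=(I-t\Gamma)^kz_0+O(S_{n+1})$. The vectors $(I-t\Gamma)^ke$, $0\le k<n$, form a basis by the Vandermonde determinant. Thus $1+\|x_0\|\le CS_{n+1}$.

With errors, $x_{n+1}$ changes by at most $C\eta(1+\|x_0\|)$, since the update is Lipschitz. For small $\eta$, the last bound therefore persists with a doubled constant. Also $\|x_{n+1}\|\le C(1+\|x_0\|)$. Applying these facts from every starting index gives
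\begin{equation}\label{observe}
\|x_{k-n-1}\|+\|x_k\|\le CS_k\qquad(k\ge n+1),
\end{equation}
with $C$ independent of $\eta$. Decreasing $\eta$, we obtain $\|\zeta_k\|\le t\delta^3S_k$ for $k\ge n+1$.

{\bf Step 2: $S$ outlasts $u$ and $z$.} Put $W=u+\|z\|$. For $k\ge n+1$,
\begin{align*}
S_{k+1}&\ge(1-0.6t)S_k+tv_k/8,\\
W_{k+1}&\le(1-t)W_k+t(3+2\delta S_k+\delta v_k).
\end{align*}
So $D=W-8\delta S-3$ satisfies $D_{k+1}\le(1-t)D_k$. By \eqref{observe}, $D_{n+1}\le CS_{n+1}$. Comparing the rates $1-t$ and $1-0.6t$ gives an index $k_0\ge n+1$, independent of the sequence, such that
\begin{equation}\label{cone}
u_k+\|z_k\|\le9\delta S_k+3\qquad(k\ge k_0).
\end{equation}
Moreover, $S_{k_0}\ge c\|x_0\|\ge3/\delta$ if $R$ is large.

{\bf Step 3: $v$ overtakes $u$.} Put $q=v-u-3/2$. Let $k\ge k_0$, and omit the index $k$. By \eqref{cone}, $S+\|z\|=O(1+|q|+w)$ with an absolute constant. The updated values $\tilde u,\tilde v$ before projection thus satisfy
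\begin{align*}
\tilde v-\tilde u-\tfrac32&=q+t\big(\tfrac12+q+\tfrac14w+O(\delta)(1+|q|+w)\big),\\
\tilde v-\tfrac32&=q+(1-3t)u+t\big(\tfrac12-q+\tfrac14w+O(\delta)(1+|q|+w)\big).
\end{align*}
Since $q_{k+1}$ is at least the smaller of these two numbers,
$$
q_{k+1}\ge q_k+t\big(\tfrac15w_k-2|q_k|\big).
$$
In particular, once $q_k\ge0$, it stays nonnegative.

Let $k_1=k_0+\lfloor1/t\rfloor$. For $k_0\le k\le k_1$, we have $S_k\ge0.4S_{k_0}\ge1/\delta$. If $q_k<0$, then \eqref{cone} shows that $|q_k|$ and $v_k$ are at most $u_k+3/2\le14\delta S_k$. This gives $q_{k+1}\ge q_k+tS_k/6$. If $q$ stayed negative up to $k_1$, it would gain at least $S_{k_0}/30>|q_{k_0}|$, which is impossible. Hence $v_k\ge3/2$ for all $k\ge k_1$, and \eqref{wells} applies.

Finally, for $k\le k_1$ we have $c\|x_0\|\le S_{k_1}\le C(1+\|x_k\|)$. By coercivity, $P(x_k)\ge0$ for these $k$ if $R$ is large.
\end{proof}

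\noindent{\bf Proof of Theorem \ref{ThMulti}.}
{\bf Upper bound.} Take $C$ from Lemma \ref{Ball}. For $p=2,3,4$, let $r_p$ be the largest integer power of $2$ with $Cr_p^p\le\eps$. For small $\eps$, we have $r_2\le r_3\le r_4\le1$. For dyadic $r$, put $\Lambda_r=[0,1]^d\cap\frac r{2d}\mathbb Z^d$. Let $X$ consist of
\begin{itemize}
\item all of $\Lambda_{r_4}$;
\item the points of $\Lambda_r$ with a coordinate below $6r$, for $r_3\le r\le r_4$;
\item the points of $\Lambda_r$ with at least two coordinates below $6r$, for $r_2\le r\le r_3$.
\end{itemize}
Summing geometric series and using $d\ge4$, we get
$$
|X|=O\big(\eps^{-d/4}+\eps^{-(d-1)/3}+\eps^{-(d-2)/2}\big)=O\big(\eps^{-(d-2)/2}\big).
$$
Given $x^*$, start at $r=r_4$ and halve $r$ until one of three conditions holds: $\delta_1\ge3r$; or $r\le r_3$ and $\delta_2\ge3r$; or $r=r_2$. If $r<r_4$, then $\delta_1<6r$. If $r<r_3$, then $\delta_2<6r$. So rounding $x^*$ down to $\Lambda_r$ gives a point of $X$. Its error is at most $\eps$ by Lemma \ref{Ball}.

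\medskip
{\bf Lower bound.} We place a small copy of $P$ at an arbitrary centre $\bar x\in\{0\}^3\times[0.1,0.2]^n$. All estimates below are uniform in $\bar x$. Put $\sigma_i=1$ for $i\le3$ and $\sigma_i=\frac23(1-\bar x_i)$ for $i>3$. For $x\in\bR_+^d$, write
$$
h=x-\bar x,\qquad p_i=e^{-h_i/\sigma_i}\in(0,\tfrac32),\qquad \xi_i=\sigma_i(1-p_i).
$$
Then $\xi(x)$ ranges over a bounded subset of $\mathcal K$. Also $\xi_i'=p_i$, $\xi=h+O(\|h\|^2)$, and $\|\xi\|\ge c\min\{1,\|h\|\}$. Define $g_i$ by $g_i(0)=0$ and
$$
g_i'(x_i)=p_i\quad(i\le3),\qquad g_i'(x_i)=\sigma_i\big(2p_i-\tfrac12p_i^2\big)\quad(i>3).
$$
In both cases $g_i''\le-p_i/2$ and $g_i'(\bar x_i)=1-\bar x_i$. Let $\phi_i(x_i)$ be $g_i(x_i)+\frac12(x_i-1)^2$ minus its value at $\bar x_i$. Then $\phi_i''$ equals $1-p_i$ for $i\le3$ and $(1-p_i)^2$ for $i>3$. So $\phi_i$ is convex and nonnegative on $\bR_+$, with $\phi_i=O(|h_i|^3)$ and $\phi_i'=O(h_i^2)$.

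For $0<\rho\le1$, put $P_\rho(\xi)=\rho^2P(\xi/\rho)$ and
$$
g(x)=\sum_ig_i(x_i)+t\big(P_\rho(\xi(x))-P_\rho(\xi(0))\big).
$$
This is a quadratic polynomial in the $p_i$ that vanishes at $x=0$. It therefore has the form \eqref{sum}, where each $a_j\in[0,4]^d$ has at most two nonzero entries. The absolute values of the coefficients of each $g_i$ sum to less than $3/2$, and the perturbation adds $O(t)$. Furthermore,
$$
\nabla^2g\preceq\big(-\tfrac12+Ct\big)\,{\rm diag}(p_1,\dots,p_d).
$$
Hence $g$ is a $2d$-bounded PiE sum when $t$ is small.

Next, $1-g_i'(x_i)\ge-\phi_i'(0)\ge0$. Integrating $g_i''\le-p_i/2$ gives $|1-g_i'(x_i)-\bar x_i|\ge|\xi_i|/2$. The perturbation changes $Tx$ by at most $Ct(\|\xi\|+\rho)$. Fix $t\le1/3$ small enough for all of the above and for
\begin{equation}\label{nojump}
\|Tx-\bar x\|\ge\tfrac14\|\xi(x)\|-\rho\qquad(x\in\bR_+^d).
\end{equation}
Take $\eta$ and $R$ from Lemma \ref{Trap}. After subtracting a constant from $F$, we have
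$$
F=\sum_i\phi_i+tP_\rho(\xi),\qquad \nabla F=t\nabla P_\rho(h)+O\big(\|h\|^2+\rho\|h\|\big).
$$
So there is $r_0>0$ such that, for all small $\rho$, a step of IRL1 from a point with $\|h\|\le r_0$ has the form \eqref{pert} in the variable $h/\rho$. Here $r_0$ is also small enough that the last $n$ coordinates remain positive.

We have $\min F\le F(\bar x+(3\rho,0,\dots,0))=-\frac92t\rho^2+O(\rho^3)$. Suppose that $\rho$ is small and $E(x^{(0)})\le t\rho^2/4$. Then some iterate $x^{(k)}$ has $F<-4t\rho^2$, and hence $P_\rho(\xi)<-4\rho^2$. Coercivity gives $\xi=O(\rho)$ at this iterate. Therefore $h^{(k)}=O(\rho)$ and $P(h^{(k)}/\rho)<-3$.

Let $j$ be the least index with $\|h^{(i)}\|\le r_0$ for all $j\le i\le k$. Lemma \ref{Trap} gives $\|h^{(j)}\|<R\rho$. If $j>0$, then $\|h^{(j-1)}\|>r_0$, and \eqref{nojump} gives $\|h^{(j)}\|\ge cr_0-\rho>R\rho$, a contradiction. So $j=0$ and $\|x^{(0)}-\bar x\|<R\rho$.

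Consequently, with $\eps=t\rho^2/4$, an $\eps$-accurate list comes within $R\rho$ of every centre $\bar x$. The centres fill an $n$-dimensional cube of side $0.1$. The list thus has at least $(20R\rho)^{-n}=c\,\eps^{-(d-3)/2}$ points. \hfill$\Box$

\section{Conclusions}\label{S5}

For concave sums of PiE functions in one variable, the pair of initial values in \cite{LinLiLiu} serves all penalties with at most one sign change, but not all those with two. Two sign changes are handled by a geometric list with the optimal ratio $5$, while three force an exact list to be dense in an interval. Theorem \ref{ThCount} gives the corresponding list sizes for bounded parameters and positive accuracy. In $d\ge4$ variables, Theorem \ref{ThMulti} determines the exponent only to within $1/2$. We have not closed this gap, and we have not determined the orders for $d=2,3$ or for non-separable sums with positive coefficients only.

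\end{document}
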